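# Sharp Error Propagation for Mirror Descent Modified Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Descent Modified Policy Iteration (MD-MPI) alternates a greedy step, penalized by a Bregman divergence, with $m$ evaluation steps. For evaluation errors of size $\epsilon$ and greedy errors of size $\epsilon'$, Geist, Scherrer and Pietquin bound its asymptotic average loss by $(2\gamma\epsilon+\epsilon')/(1-\gamma)^2$, as in the unregularized case. We show that, as the regularization becomes strong, the exact worst-case value is
$$\frac{2\gamma\kappa\epsilon+\epsilon'}{1-\gamma},\qquad \kappa=1\ \text{ if } m=1,\qquad \kappa=\frac1{1-\gamma^m}\ \text{ if } m\ge2 .$$
The analysis gives component-wise and $\ell_p$ bounds for any strongly convex regularizer, with an explicit second-order term whose order is optimal for policy iteration. It also bounds the loss of the last policy. Finally, we determine exactly when Kullback-Leibler regularization cancels errors of vanishing average. The known cancellation for regularized value iteration fails for every finite $m\ge2$, which answers an open question.

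## 1. Introduction

Keeping each policy close to the previous one is a common way to stabilize reinforcement learning. Trust Region Policy Optimization (TRPO) (Schulman et al., 2015) does so within policy iteration, and Dynamic Policy Programming (DPP) (Azar et al., 2012) within value iteration. Geist et al. (2019) gathered such methods in one scheme, MD-MPI. Their main result (their Thm. 4) shows that it propagates errors no worse than approximate modified policy iteration (AMPI) (Scherrer et al., 2015). In that bound, neither the strength of the regularizer nor the number $m$ of evaluation steps affects the error terms.

More is known for $m=1$, with a Kullback-Leibler (KL) divergence and a regularized evaluation. In that case Vieillard et al. (2020) obtain a bound that is linear in the horizon and, like the bound for DPP, involves only the average of the errors. Both papers leave open whether such an analysis extends to larger $m$.

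We treat the two features separately. For the horizon, we sharpen the theorem of Geist et al. for every $m$ and every regularizer, and show that the new leading constant is exact. It is not monotone in $m$: the worst choice is $m=2$. For the averaging of errors, we give a necessary and sufficient condition on the scheme and the discount factor. Sec. 3 states the upper bounds, Sec. 4 the lower bounds, and Sec. 5 the result on averaging. The proofs are in the appendices.

## 2. Background

### 2.1. Markov decision processes

We consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S$ and $\mathcal A$, kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$. The horizon is $H=1/(1-\gamma)$. A policy $\pi$ has Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, with fixed point $v_\pi$. We fix an optimal policy $\pi_*$, of value $v_*$. Inequalities, absolute values and squares of vectors are component-wise, and $\|\cdot\|$ is the supremum norm.

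Following Scherrer et al. (2015), $\Gamma^j$ stands for a convex combination of products of $j$ matrices of the form $\gamma P_\pi$, with $\Gamma^0=I$. It may change from one occurrence to the next, and $\Gamma^j\mathbf 1=\gamma^j\mathbf 1$.

### 2.2. MD-MPI

Let $\Omega$ be a real convex function on the simplex, differentiable on its relative interior and at all iterates. Let $D$ be its Bregman divergence, applied state-wise, and $\lambda>0$ its modulus of strong convexity:
$$D(\pi\|\pi')(s)\ge\tfrac\lambda2\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1^2 .$$
By Pinsker's inequality, $D=\lambda\,\mathrm{KL}$ is an example.

Write $q_k=r+\gamma Pv_k$ and $D_k=D(\pi_{k+1}\|\pi_k)$. Starting from $(v_0,\pi_0)$, MD-MPI picks $\pi_{k+1}$ such that, for every $\pi$,
$$\langle -q_k+\nabla\Omega(\pi_{k+1})-\nabla\Omega(\pi_k),\,\pi-\pi_{k+1}\rangle+\epsilon'_{k+1}\ge0, \tag{1}$$
and then sets
$$v_{k+1}=(\mathcal T_k)^m v_k+\epsilon_{k+1},\qquad \mathcal T_kv=T_{\pi_{k+1}}v-\theta D_k .$$
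Here $\theta=1$ for *type 1* and $\theta=0$ for *type 2*. The evaluation errors $\epsilon_k$ and the greedy errors $\epsilon'_k\ge0$ are arbitrary vectors of $\mathbb R^{\mathcal S}$. We allow $m=\infty$, in which case $m$-th powers of discounted kernels vanish and sums involving $\Gamma^{mt}$ keep only $t=0$. Type 2 with $m=\infty$ and a KL divergence is the scheme underlying TRPO.

The loss is $l_k=v_*-v_{\pi_k}$ and the regret is $L_K=\sum_{k=1}^Kl_k$. With $\epsilon=\sup_k\|\epsilon_k\|$ and $\epsilon'=\sup_k\|\epsilon'_k\|$, Thm. 4 of Geist et al. (2019) gives
$$\limsup_{K\to\infty}\tfrac1K\|L_K\|\le(2\gamma\epsilon+\epsilon')H^2 . \tag{2}$$

We write $G_k=\gamma P_{\pi_k}$, $G_*=\gamma P_{\pi_*}$, $R=\|D(\pi_*\|\pi_0)\|$ and $\tau=1/(1-\gamma^m)$. We set $\kappa=1$ if $m=1$, and $\kappa=\tau$ otherwise.

## 3. Propagation of Errors

### 3.1. Analysis

We start from the usual three-point inequality, keeping the term $D_k$.

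**Lemma 1.** *For every policy $\pi$,*
$$T_\pi v_k-T_{\pi_{k+1}}v_k\le\epsilon'_{k+1}+D(\pi\|\pi_k)-D(\pi\|\pi_{k+1})-D_k .$$
*Equality holds if $\epsilon'_{k+1}=0$ and $\pi_{k+1}$ has full support.*

Adding a constant to $v_0$ adds a constant to each $v_k$, and changes neither the policies nor the errors. Let $b_0=v_0-T_{\pi_1}v_0+D_0$ and
$$d=v_*-v_0+H\big(\max_sb_0(s)\big)\mathbf 1 .$$
The vector $d$ is invariant under such shifts. We may therefore assume in this section that $\max_sb_0(s)=0$, so that $d=v_*-v_0$.

We split the estimate as $v_k=u_k+n_k$, where
$$u_0=v_0,\quad u_{k+1}=(\mathcal T_k)^mu_k,\qquad n_0=0,\quad n_{k+1}=G_{k+1}^mn_k+\epsilon_{k+1}.$$
The sequence $u_k$ applies the evaluation steps without error, and $n_k$ carries the errors, with $\|n_k\|\le\tau\epsilon$. Define the residual
$$a_k=T_{\pi_{k+1}}u_k-D_k-u_k .$$
The key point is that evaluation errors can make $a_k$ negative only at second order.

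**Lemma 2.** *For $k\ge1$ let $\zeta_k=\epsilon'_{k+1}+\frac{\gamma^2}{2\lambda}\max_a[Pn_k](\cdot,a)^2$ and $\alpha_k=G_k^m\alpha_{k-1}+\zeta_k$, with $\alpha_0=0$. For all $k\ge0$:*

1. *$a_k\ge-\alpha_k$ and $u_k\le v_*$;*
2. *$a_k\le u_{k+1}-u_k+\sum_{1\le i<m}G_{k+1}^i\alpha_k$;*
3. *$u_{k+1}-v_{\pi_{k+1}}\le\sum_{j\ge m}G_{k+1}^j\alpha_k$.*

This leads to the main bound.

**Theorem 1.** *Let $w_j=\lceil j/m\rceil$ if $2\le m<\infty$, and $w_j=1$ if $m\in\{1,\infty\}$. For both types of MD-MPI and every $K\ge1$,*
$$\begin{aligned}L_K\le{}&2\sum_{k=1}^{K-1}\sum_{j\ge1}w_j\Gamma^j|\epsilon_k|+\sum_{k=1}^K\sum_{j\ge0}(j+1)\Gamma^j\epsilon'_k\\&+\frac{\gamma\tau}{2\lambda}\sum_{k=1}^{K-1}\sum_{t\ge0}\sum_{j\ge1}j\,\Gamma^{j+1+mt}\epsilon_k^2+(I-G_*)^{-1}\big(D(\pi_*\|\pi_0)+G_*d\big).\end{aligned}$$

When the bound of Geist et al. is grouped in the same way, its weight is $\min(j,K-k)$ instead of $w_j$. The effect is easiest to read in supremum norm.

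**Corollary 1.** *For every $K\ge1$,*
$$\frac1K\|L_K\|\le2\gamma\kappa H\epsilon+H^2\epsilon'+\frac{\gamma^3\tau^2H^2}{2\lambda}\epsilon^2+\frac{H(R+\gamma\|d\|)}K .$$

Compared with (2), the coefficient of $\epsilon$ is divided by $1+\gamma+\dots+\gamma^{m-1}$ for $m\ge2$, and by $H$ for $m=1$. The price is the quadratic term, which is at most the linear one when $\lambda\ge\gamma^2\tau^2H\epsilon/(4\kappa)$. This condition does not involve the rewards. For small $\lambda$, (2) remains the better bound.

Thm. 1 also gives weighted $\ell_p$ bounds.

**Corollary 2.** *Let $\rho,\mu$ be distributions, $p\ge1$, $\frac1q+\frac1{q'}=1$, and $c_q(j)=\max_{\pi_1,\dots,\pi_j}\|\rho P_{\pi_1}\cdots P_{\pi_j}/\mu\|_{q,\mu}$. The bound of Cor. 1 holds for $\frac1K\|L_K\|_{p,\rho}$ with $\epsilon$, $\epsilon'$ and $\epsilon^2$ replaced by*
$$C_1^{1/p}\sup_k\|\epsilon_k\|_{pq',\mu},\qquad C_2^{1/p}\sup_k\|\epsilon'_k\|_{pq',\mu},\qquad C_3^{1/p}\sup_k\|\epsilon_k\|^2_{2pq',\mu}.$$
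*Here $C_1$, $C_2$ and $C_3$ are the averages of $c_q(j)$ with weights proportional to $w_j\gamma^j$ (for $j\ge1$), $(j+1)\gamma^j$, and $\gamma^j\sum_{t\ge0}(j-1-mt)^+$, respectively.*

With exact greedy steps, the last policy obeys nearly the same bound.

**Theorem 2.** *Assume that $\epsilon'=0$ and that all $\pi_k$ have full support, as is the case for the KL divergence. For both types, every $m$ and every $K\ge1$,*
$$\|v_*-v_{\pi_K}\|\le2\gamma(1+\gamma)\kappa H\epsilon+\frac{\gamma^3\tau^2H^2}{2\lambda}\epsilon^2+\frac{H(R+\gamma\|d\|)}K .$$

So far, $\epsilon'$ has kept its coefficient $H^2$. Regularization removes a horizon factor from this term too.

**Theorem 3.** *(i) Assume that $|r|\le r_{\max}$ and $\lambda\ge1$. There is a constant $C$, depending only on $\gamma,r_{\max},\epsilon,\epsilon'$, such that for both types and every $m$,*
$$\limsup_{K\to\infty}\tfrac1K\|L_K\|\le(2\gamma\kappa\epsilon+\epsilon')H+C/\sqrt\lambda .$$
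*(ii) For type 2 with $m=\infty$, for all rewards, all $\lambda>0$ and all $\eta\in(0,1)$,*
$$\limsup_{K\to\infty}\tfrac1K\|L_K\|\le\frac1{1-\eta}\left[(2\gamma\epsilon+\epsilon')H+\frac{H^5}{8\eta^2\lambda}\Big(\epsilon'+\frac{\gamma^2\epsilon^2}{2\lambda}\Big)^2\right].$$

### 3.2. Related works

Without regularization, the AMPI loss bound is tight for every $m$ (Lesner & Scherrer, 2013). The same paper obtains the constant $2\gamma H/(1-\gamma^\ell)$ with non-stationary policies of period $\ell$, and $m$ plays no role there. Our policies are stationary.

For type 1, $m=1$, a KL divergence and $\epsilon'=0$, the bound of Vieillard et al. (2020) has no quadratic term, and we do not improve on it. The proof of Thm. 2 uses their idea of comparing the last policy with the sum of past estimates.

For type 2 and $m=\infty$, Lan (2023) separates the bias of the evaluation from its second moment, and absorbs the latter by strong convexity. In that case, the terms in $\epsilon$ of Cor. 1 are essentially his. The splitting $v_k=u_k+n_k$ carries this idea to partial and regularized evaluation. Analyses with growing step sizes (Xiao, 2022; Johnson et al., 2023) converge faster, but their error terms are at least quadratic in the horizon.

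Liu et al. (2025) prove an $O(1/K)$ rate for the last policy of type 2 without errors. The shift of $v_0$ by a constant appears in their analysis.

## 4. Tightness

The leading constant cannot be lowered, whatever the regularizer and its strength.

**Proposition 1.** *Fix $\gamma$, $m$, the type, $\Omega$ (with $|\mathcal A|\ge2$), $\epsilon,\epsilon'\ge0$ and $\eta>0$. There are an MDP, an initialization with $\pi_0$ of full support, and constant errors bounded by $\epsilon$ and $\epsilon'$, such that for all $k$,*
$$\|l_k\|=\tfrac1k\|L_k\|\ge(2\gamma\kappa\epsilon+\epsilon')H-\eta .$$
*The rewards are bounded by $2\gamma\kappa\epsilon+\epsilon'+\eta$.*

With Thm. 3(i), this identifies the limit of the worst-case asymptotic average loss as $\lambda\to\infty$. It equals $(2\gamma\kappa\epsilon+\epsilon')H$ for any fixed $r_{\max}>2\gamma\kappa\epsilon+\epsilon'$. For $m=2$, the coefficient of $\epsilon$ is $2\gamma H^2/(1+\gamma)$. A linear dependency on the horizon thus requires either $m=1$, or $m$ at least of order $H$.

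For the scheme underlying TRPO, we can describe the worst case for every $\lambda$.

**Theorem 4.** *Consider type 2 with $m=\infty$, $D=\lambda\,\mathrm{KL}$, $\epsilon'=0$ and $\gamma\ge\frac12$. The supremum of $\limsup_K\frac1K\|L_K\|$ over MDPs, initializations and errors bounded by $\epsilon$ equals, up to universal constant factors,*
$$H\epsilon+H^2\min(\epsilon,\epsilon^2/\lambda).$$

For this scheme, the quadratic term of Cor. 1 therefore has the right order in $H$, $\epsilon$ and $\lambda$ when $\lambda\ge\epsilon$. When $\lambda\le\epsilon$, the order of (2) cannot be improved.

## 5. Compensation of Errors

Here $D=\lambda\,\mathrm{KL}$ and $\epsilon'=0$. Fix $\gamma$, $\lambda$, $m$ and the type. We say that MD-MPI *compensates errors* if $l_K\to0$ for every MDP, every initialization with $\pi_0$ of full support, and every bounded error sequence such that $\frac1K\sum_{k=1}^K\epsilon_k\to0$. Any bound of the kind known for DPP implies this property.

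**Theorem 5.** *MD-MPI compensates errors if and only if one of the following holds:*

- *it is of type 1 and $m=1$;*
- *it is of type 2, $m=\infty$ and $\gamma\le\frac12$.*

*In every other case, there is an instance with uniform $\pi_0$ and periodic errors, summing to zero over each period, for which $\liminf_k\|l_k\|>0$.*

Sufficiency in the first case is due to Vieillard et al. (2020). The theorem answers negatively the question, raised there and by Geist et al. (2019), of extending such bounds to general $m$.

The proof locates the obstruction. Alternating errors create a permanent bias proportional to $\gamma^m-\theta\gamma$. The first term arises because the policy follows the errors, and the second is the penalty paid for these moves. In type 1, they cancel only when $m=1$.

## 6. Conclusion

We have determined how much a strong Bregman regularization reduces the amplification of errors in modified policy iteration, for every $m$ and both types. We have also determined when a KL regularization averages errors out.

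Some questions remain. We proved the quadratic term to be of optimal order only for type 2 with $m=\infty$. The constant for the last policy is known up to a factor $1+\gamma$, and only for exact greedy steps with full support. We also do not know whether the remainder in Thm. 3(i) can be made independent of the rewards.

## A. Proofs of Section 3

We repeatedly use the identity $T_\pi v-v=(I-\gamma P_\pi)(v_\pi-v)$.

**Proof of Lemma 1.** Expanding the divergences gives
$$\langle\nabla\Omega(\pi_{k+1})-\nabla\Omega(\pi_k),\pi-\pi_{k+1}\rangle=D(\pi\|\pi_k)-D(\pi\|\pi_{k+1})-D_k .$$
Insert this in (1) and use $\langle q_k,\pi\rangle=T_\pi v_k$. If $\epsilon'_{k+1}=0$ and $\pi_{k+1}$ has full support, the left side of (1) is an affine function of $\pi$ that is nonnegative on the simplex and zero at a relative interior point. It is then identically zero. ∎

**Proof of Lemma 2.** Let $\tilde a_k=\mathcal T_ku_k-u_k=a_k+(1-\theta)D_k\ge a_k$. Since $\mathcal T_k$ is affine with linear part $G_{k+1}$,
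$$u_{k+1}-u_k=\sum_{0\le i<m}G_{k+1}^i\tilde a_k,\qquad T_{\pi_{k+1}}u_{k+1}-u_{k+1}=\theta D_k+G_{k+1}^m\tilde a_k\ge G_{k+1}^ma_k. \tag{3}$$

Let $\Delta_k(s)=\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_1$. For $k\ge1$, Lemma 1 with $\pi=\pi_k$ gives
$$\begin{aligned}T_{\pi_{k+1}}u_k-D_k-T_{\pi_k}u_k&\ge D(\pi_k\|\pi_{k+1})-\epsilon'_{k+1}-(G_{k+1}-G_k)n_k\\&\ge\tfrac\lambda2\Delta_k^2-\gamma\Delta_k\max_a\big|[Pn_k](\cdot,a)\big|-\epsilon'_{k+1}\ \ge\ -\zeta_k,\end{aligned}$$
where the last step minimizes over $\Delta_k$. Together with (3), this yields
$$a_k\ge T_{\pi_k}u_k-u_k-\zeta_k\ge G_k^ma_{k-1}-\zeta_k. \tag{4}$$
As $a_0=-b_0\ge0$, induction gives $a_k\ge-\alpha_k$.

Also $u_0\le T_{\pi_1}u_0$, so $u_0\le v_{\pi_1}\le v_*$. Each $\mathcal T_k$ is monotone and $\mathcal T_kv_*\le v_*$, so $u_k\le v_*$ for all $k$. This proves item 1.

Item 2 follows from the first identity in (3), using $\tilde a_k\ge a_k$ for $i=0$ and $\tilde a_k\ge-\alpha_k$ for $i\ge1$. Item 3 follows by applying $(I-G_{k+1})^{-1}$ to the second relation in (3). ∎

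**Proof of Theorem 1.** Let $\delta_k=D(\pi_*\|\pi_k)-D(\pi_*\|\pi_{k+1})$. Lemma 1 with $\pi=\pi_*$ gives
$$(I-G_*)(v_*-u_k)=T_{\pi_*}u_k-u_k\le\epsilon'_{k+1}+\delta_k+(G_{k+1}-G_*)n_k+a_k. \tag{5}$$
Sum over $0\le k<K$, bound $a_k$ by item 2 of Lemma 2, and apply $(I-G_*)^{-1}$. The $\delta_k$ and the increments of $u_k$ telescope.

Next, subtract $u_K-u_0$ from both sides. The left side becomes $\sum_{k=1}^K(v_*-u_k)$. On the right, $u_K-u_0\le d$ now has the nonnegative coefficient $(I-G_*)^{-1}G_*$. Adding item 3, summed over $k<K$, gives
$$L_K\le F_K+A_K+(I-G_*)^{-1}\Big(\sum_{k=1}^K\epsilon'_k+D(\pi_*\|\pi_0)+G_*d\Big), \tag{6}$$
where
$$F_K=(I-G_*)^{-1}\sum_{k<K}(G_{k+1}-G_*)n_k,\qquad A_K=\sum_{k<K}\Big[(I-G_*)^{-1}\sum_{1\le i<m}G_{k+1}^i+\sum_{j\ge m}G_{k+1}^j\Big]\alpha_k .$$

*The term $A_K$.* The bracket has the form $\sum_{i=1}^m\sum_{j\ge i}\Gamma^j$, and $\alpha_k=\sum_{t<k}\Gamma^{mt}\zeta_{k-t}$. The index $i+mt$ takes each positive integer value at most once. Hence
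$$A_K\le\sum_{k=1}^{K-1}\sum_{i\ge1}\sum_{j\ge i}\Gamma^j\zeta_k=\sum_{k=1}^{K-1}\sum_{j\ge1}j\,\Gamma^j\zeta_k .$$
Since $n_k=\sum_{t<k}\Gamma^{mt}\epsilon_{k-t}$, Jensen's inequality gives $n_k^2\le\tau\sum_{t<k}\Gamma^{mt}\epsilon_{k-t}^2$. It also gives $\max_a[Pn_k](\cdot,a)^2\le P_\pi n_k^2$ for some deterministic policy $\pi$. Thus
$$\zeta_k\le\epsilon'_{k+1}+\frac{\gamma\tau}{2\lambda}\sum_{t<k}\Gamma^{1+mt}\epsilon_{k-t}^2 .$$
Together with the sum of the $\epsilon'_k$ in (6), this produces the second and third terms of the theorem.

*The term $F_K$ for $m\ge2$.* We have $(G_{k+1}-G_*)n_k\le2\sum_{t<k}\Gamma^{1+mt}|\epsilon_{k-t}|$. Each $|\epsilon_k|$ therefore has coefficient at most
$$2\sum_{t\ge0}\sum_{j\ge mt+1}\Gamma^j=2\sum_{j\ge1}w_j\Gamma^j .$$

*The term $F_K$ for $m=1$.* Put $n'_k=G_{k+1}n_k=\sum_{i=1}^k\Gamma^{k-i+1}\epsilon_i$. Then $n_k=n'_{k-1}+\epsilon_k$ for $k\ge1$, and so
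$$F_K=\sum_{k<K}n'_k+(I-G_*)^{-1}G_*n'_{K-1}-(I-G_*)^{-1}G_*\sum_{i=1}^{K-1}\epsilon_i .$$
In these three terms, $\epsilon_i$ has coefficients $\sum_{j=1}^{K-i}\Gamma^j$, $\sum_{j>K-i}\Gamma^j$ and $-\sum_{j\ge1}\Gamma^j$. Its contribution is at most $2\sum_{j\ge1}\Gamma^j|\epsilon_i|$. ∎

**Proof of Corollaries 1 and 2.** Cor. 1 follows from $L_K\ge0$ and
$$\sum_{j\ge1}w_j\gamma^j=\gamma\kappa H,\qquad\sum_{j\ge0}(j+1)\gamma^j=H^2,\qquad\sum_{t\ge0}\sum_{j\ge1}j\gamma^{j+1+mt}=\gamma^2\tau H^2 .$$
For Cor. 2, take weights $\beta_j\ge0$ and let $B=\sum_j\beta_j\gamma^j$. The inequalities of Jensen and Hölder give, for any $g$,
$$\rho\Big(\sum_j\beta_j\Gamma^j|g|\Big)^p\le B^{p-1}\sum_j\beta_j\,\rho\Gamma^j|g|^p\le B^{p-1}\sum_j\beta_j\gamma^jc_q(j)\,\|g\|^p_{pq',\mu}.$$
Apply this to each error term of Thm. 1 and use the triangle inequality. ∎

**Proof of Theorem 2.** Let $B_K=\sum_{k<K}(T_{\pi_{k+1}}v_k-D_k-v_k)$. Summing the equality case of Lemma 1 gives, for every $\pi$,
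$$(I-\gamma P_\pi)\Big(Kv_\pi-\sum_{k<K}v_k\Big)=\sum_{k<K}(T_\pi v_k-v_k)=B_K+D(\pi\|\pi_0)-D(\pi\|\pi_K). \tag{7}$$
Solve for $Kv_\pi$ with $\pi=\pi_*$ and with $\pi=\pi_K$, and subtract. Writing $\operatorname{sp}(x)=\max x-\min x$, we get
$$Kl_K\le\sum_{j\ge1}(G_*^j-G_K^j)B_K+HR\,\mathbf 1\le H\big(\gamma\operatorname{sp}(B_K)+R\big)\mathbf 1. \tag{8}$$

Now $B_K=\sum_{k<K}a_k+\sum_{k<K}(G_{k+1}-I)n_k$. Let $\bar\zeta=\gamma^2\tau^2\epsilon^2/(2\lambda)$, so that $\|\alpha_k\|\le\tau\bar\zeta$. By Lemma 2, the components of the first sum lie between $-K\tau\bar\zeta$ and $\|d\|+K(\gamma-\gamma^m)H\tau\bar\zeta$. Its span is thus at most $\|d\|+KH\bar\zeta$.

The second sum has norm at most $K(1+\gamma)\tau\epsilon$. For $m=1$ it equals $n_K-\sum_{k=1}^K\epsilon_k=\sum_{k=1}^{K-1}(\Gamma^{K-k}-I)\epsilon_k$, of norm at most $K(1+\gamma)\epsilon$. In all cases its span is at most $2K(1+\gamma)\kappa\epsilon$. Insert both bounds in (8). ∎

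**Proof of Theorem 3(i).** Let $W_k=(I-G_k^m)^{-1}$. By (3), $\tilde a_k=(I-G_{k+1})W_{k+1}(u_{k+1}-u_k)$. Since $\tilde a_k\le a_k+D_k$,
$$u_k-v_{\pi_{k+1}}=-(I-G_{k+1})^{-1}(a_k+D_k)\le-W_{k+1}(u_{k+1}-u_k).$$
Combine this with (5), where $a_k\le\tilde a_k$, and with the bound on $F_K$ above. With $Z_k=(I-G_*)^{-1}(G_*-G_k)W_k$, we obtain
$$L_K\le H\big(K(2\gamma\kappa\epsilon+\epsilon')+R\big)\mathbf 1+\sum_{k<K}Z_{k+1}(u_{k+1}-u_k).$$
The last sum equals $Z_Ku_K-Z_1u_0+\sum_{k=1}^{K-1}(Z_k-Z_{k+1})u_k$.

We have $\|Z_k\|\le2H^2$ and $\|G_{k+1}-G_k\|\le\gamma\|\Delta_k\|$. For finite $m$, since $m\gamma^m\tau\le H$,
$$\|W_{k+1}-W_k\|\le\tau^2m\gamma^m\|\Delta_k\|\le H^2\|\Delta_k\|,$$
while $W_k=I$ for $m=\infty$. Hence $\|Z_{k+1}-Z_k\|\le3H^3\|\Delta_k\|$. It remains to bound $u_k$ and $\Delta_k$.

Let $\bar\zeta=\epsilon'+H^2\epsilon^2/2$. As $\lambda\ge1$, we have $\|\zeta_k\|\le\bar\zeta$ and $\|\alpha_k\|\le H\bar\zeta$. By (4) and item 2 of Lemma 2,
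$$T_{\pi_k}u_k-2H^2\bar\zeta\,\mathbf 1\le u_{k+1}\le v_* .$$
So $\limsup_k\|u_k\|\le H(r_{\max}+2H^2\bar\zeta)$. Since $\|n_k\|\le H\epsilon$, $\limsup_k\|q_k\|$ is also bounded in terms of $\gamma,r_{\max},\epsilon,\epsilon'$.

Finally, Lemma 1 with $\pi=\pi_k$ gives $\lambda\Delta_k^2\le\|q_k\|\Delta_k+\epsilon'$. Thus $\|\Delta_k\|\le\|q_k\|/\lambda+\sqrt{\epsilon'/\lambda}$, and the claim follows. ∎

**Proof of Theorem 3(ii).** For $k\ge1$, we now have $u_k=v_{\pi_k}$, $n_k=\epsilon_k$ and $a_k\ge-\bar\zeta\mathbf 1$, with $\bar\zeta=\epsilon'+\gamma^2\epsilon^2/(2\lambda)$. By Cor. 1 we may assume $\bar\zeta>0$. The loss can increase only slowly:
$$l_{k+1}-l_k=-(I-G_{k+1})^{-1}(a_k+D_k)\le H\bar\zeta\,\mathbf 1 .$$

Let $M=H^2\bar\zeta/\eta$ and $e_k=(l_k-M)^+$. Then
$$a_k=(T_{\pi_{k+1}}v_*-T_{\pi_k}v_*)+\big[(G_k-G_{k+1})\min(l_k,M)-D_k\big]+(G_k-G_{k+1})e_k .$$
The first term telescopes. The second is at most $\frac M2\Delta_k-\frac\lambda2\Delta_k^2\le M^2/(8\lambda)$. The third sums, over $1\le k\le K$, to at most $G_1e_1+\sum_{k=2}^KG_k(e_k-e_{k-1})$.

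For $k\ge2$ we have $e_k-e_{k-1}\le H\bar\zeta\,\mathbb 1\{l_k>M\}\le(H\bar\zeta/M)\,l_k$. Moreover $G_kl_k\le l_k$, because $(I-G_k)l_k=v_*-T_{\pi_k}v_*\ge0$. Therefore
$$\sum_{k=1}^Ka_k\le\frac{KM^2}{8\lambda}\mathbf 1+\frac\eta HL_K+O(1).$$
Summing (5) over $1\le k\le K$ gives
$$\|L_K\|\le KH\Big(2\gamma\epsilon+\epsilon'+\frac{M^2}{8\lambda}\Big)+\eta\|L_K\|+O(1).$$
Rearranging and dividing by $K$ proves the claim. ∎

## B. Proofs of Section 4

When an example lists fewer than $|\mathcal A|$ actions in a state, the remaining ones are copies of listed actions, and probabilities are summed over copies.

**Proof of Proposition 1.** State 0 has two actions. *Stay* loops with reward $c$, and *go* leads to state 1. All other rewards are zero, and the other states offer no choice. If $2\le m<\infty$, there are $m$ states, which form a cycle under *go*. If $m\in\{1,\infty\}$, state 1 is absorbing.

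Let $e(0)=-\epsilon$, $e(1)=\epsilon$, and $e=0$ elsewhere. Let $\pi_0$ have full support and play *stay* with probability $\delta$. Set
$$\epsilon_k=e,\qquad n=(I-G_0^m)^{-1}e,\qquad v_0=v_{\pi_0}+n,$$
so that $(T_{\pi_0})^mv_0+e=v_0$.

The vector $n$ is continuous in $\delta$. At $\delta=0$, it equals $\tau e$ if $m\ge2$, because then $G_0^m=\gamma^mI$. If $m=1$, then $n(1)=H\epsilon$ and $n(0)=\gamma H\epsilon-\epsilon$. In all cases, $n(1)-n(0)\to2\kappa\epsilon$ as $\delta\to0$.

We have $v_{\pi_0}=cf$, where $f$ does not depend on $c$ and $\|f\|\le\delta H$. Thus
$$q_0(0,\text{stay})-q_0(0,\text{go})=c\big(1+\gamma f(0)-\gamma f(1)\big)-\gamma\big(n(1)-n(0)\big).$$
For small $\delta$, choose $c$ so that this equals $\epsilon'$. Then $c\to2\gamma\kappa\epsilon+\epsilon'$ as $\delta\to0$.

With this choice, $\pi_1=\pi_0$ satisfies (1) and $D_0=0$. So $(v_k,\pi_k)=(v_0,\pi_0)$ for all $k$ is a run of either type. Its loss in state 0 is at least $cH-cf(0)$. Taking $\delta$ small proves the claim. ∎

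**Proof of Theorem 4.** The upper bound is Cor. 1 if $\lambda\ge\epsilon$, and (2) otherwise. Given Prop. 1, it suffices to exhibit an average loss $\gtrsim H^2\min(\epsilon,\epsilon^2/\lambda)$, where $\gtrsim$ hides a universal constant.

*The MDP.* There are four states, $+$, $-$, $z$ and $s$.

- In state $\pm$, the reward is $\pm\epsilon/2$, and two actions lead to $+$ and to $-$.
- State $z$ is absorbing, with reward zero.
- In state $s$, *enter* leads to $+$ or $-$ with equal probabilities, and *exit* leads to $z$. Both have reward zero. *Stay* loops with a reward $c$ chosen below.

We take $\epsilon_k(\pm)=\pm(x_k-\epsilon/2)$ with $|x_k|\le\epsilon/2$, no error elsewhere, and $v_0=v_{\pi_0}+\epsilon_0$.

*The states $\pm$.* We start them with the same policy, so they keep a common log-odds $\phi_k$ of moving to $+$. It satisfies $\phi_{k+1}=\phi_k+2\gamma x_k/\lambda$. Any sequence with steps at most $h=\gamma\epsilon/\lambda$ can thus be realized. For an integer $N\ge1$, take
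$$\phi_k=h\min(k+\tfrac12,\,N-k-\tfrac12)\quad(0\le k<N),\qquad\phi_{k+N}=-\phi_k .$$
The true and the estimated values of *enter* both equal $y_k=\frac12\gamma^2H\epsilon\tanh(\phi_k/2)$.

*Enter against exit.* The log-odds $\psi_k$ between these actions satisfies $\psi_{k+1}=\psi_k+y_k/\lambda$. Let $Y=\sum_{k<N}y_k$ and $\psi_0=-Y/(2\lambda)$. Then $p_k=1/(1+e^{-\psi_k})$ has period $2N$, and $p_N-p_0=\tanh(Y/4\lambda)$.

For Bernoulli distributions,
$$\mathrm{KL}(p_k\|p_{k+1})=\ln(1+e^{\psi_{k+1}})-\ln(1+e^{\psi_k})-p_ky_k/\lambda .$$
Summing over a period, and using the Pinsker and Cauchy-Schwarz inequalities,
$$\xi:=-\frac1{2N}\sum_{k<2N}p_ky_k=\frac\lambda{2N}\sum_{k<2N}\mathrm{KL}(p_k\|p_{k+1})\ge\frac{2\lambda}{N^2}\tanh^2\frac Y{4\lambda}.$$
We claim that $\xi\gtrsim H\min(\epsilon,\epsilon^2/\lambda)$ for a suitable $N$.

- If $\lambda\le\epsilon\sqrt H$, take $N=1$. Then $Y=\frac12\gamma^2H\epsilon\tanh(h/4)\gtrsim H\min(\epsilon,\epsilon^2/\lambda)\ge\lambda$. From its definition, $\xi=\frac Y2\tanh(Y/4\lambda)\gtrsim Y$.
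- Otherwise, take $N=\lceil\lambda/(\epsilon\sqrt H)\rceil\le2\lambda/(\epsilon\sqrt H)$. For $k<N$ we have $0\le\phi_k\le1$, so $\tanh(\phi_k/2)\ge\phi_k/4$. Also $\sum_{k<N}\phi_k\ge hN^2/4$. Hence $Y\ge\gamma^3\lambda/32$, and $\xi\gtrsim\lambda/N^2\gtrsim H\epsilon^2/\lambda$.

*Stay against exit.* Take $c=\gamma\xi/2$. The log-odds $\chi_k$ between these actions has bounded increments $(c+\gamma v_{\pi_k}(s))/\lambda$. The probability $t_k$ of *stay* is at most $e^{\chi_k}$, and
$$v_{\pi_k}(s)=\frac{t_kc+(1-t_k)p_ky_k}{1-\gamma t_k}.$$
So there is a threshold for $\chi_k$ below which $|v_{\pi_k}(s)-p_ky_k|\le\xi/4$.

Choose $\chi_0$ so low that $2N$ increments cannot reach this threshold. By induction, each period then decreases $\chi_k$ by at least $N\gamma\xi/(2\lambda)$. Thus $t_k\to0$, and the average of $v_{\pi_k}(s)$ tends to $-\xi$. Since $v_*(s)\ge cH$, the average loss in $s$ has a limit of at least $\gamma H\xi/2$. ∎

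## C. Proofs of Section 5

We prove Thm. 5 in four cases. The greedy step is $\pi_{k+1}\propto\pi_k\exp(q_k/\lambda)$.

**Type 1 with $m=1$.** We have $T_{\pi_k}v_k\le v_{k+1}-\epsilon_{k+1}\le T_{\pi_{k+1}}v_k$, so $v_k$ is bounded. Hence $B_K=v_K-v_0-\sum_{k=1}^K\epsilon_k=o(K)$, and (8) gives $l_K\to0$.

**Type 1 with $m\ge2$, and type 2 with $m<\infty$.** These are exactly the cases where $\gamma^m\ne\theta\gamma$. Take two absorbing states $y$ and $z$, and a state $s$ with two actions leading to them. All rewards are zero and $\pi_0$ is uniform.

Fix $x>0$. Let $v_0(y)=x$ and $\epsilon_k(y)=(-1)^k(1+\gamma^m)x$, with $v_0$ and $\epsilon_k$ zero elsewhere. Then $v_k(y)=(-1)^kx$ and $v_k(z)=0$. The log-odds of moving from $s$ to $y$ is $0$ for even $k$ and $\gamma x/\lambda$ for odd $k$. The corresponding probability $p_k$ alternates between $\frac12$ and $\frac12+g$, for some $g>0$.

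The evaluation step gives
$$v_{k+1}(s)=\gamma^mp_{k+1}v_k(y)-\theta\lambda\,\mathrm{KL}(p_{k+1}\|p_k).$$
The two KL terms of a period add up to the change in probability times the change in log-odds, that is, to $g\gamma x/\lambda$. So the mean of $v_k(s)$ over a period is
$$\beta=\tfrac12gx(\gamma^m-\theta\gamma)\ne0,$$
whereas the true value of $s$ is zero.

Add a state $o$ that no state leads to. Its first action leads to $s$ with reward $-\gamma\beta/2$, and its second leads to $z$ with reward zero. After $K$ iterations, the log-odds of the first action is $K\gamma\beta/(2\lambda)+O(1)$. For either sign of $\beta$, the policy converges to the worse action, and $l_K(o)\to\gamma|\beta|/2$.

**Type 2 with $m=\infty$ and $\gamma>\frac12$.** Choose an integer $N$ with $N-1>1/(2\gamma-1)$. The function
$$p\mapsto\frac1{1-2\gamma p}+\frac{N-1}{1-2\gamma(1-p)/(N-1)}$$
is continuous on $(\frac1{2\gamma},1]$, tends to $-\infty$ at the left end, and is positive at $1$. Let $p\in(\frac1{2\gamma},1)$ be a root. For $k\ge1$, let $\pi_k$ be the distribution on $\mathbb Z/N\mathbb Z$ with mass $p$ at $k$ and equal masses elsewhere. Let $\pi_0$ be uniform.

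For $k\ge1$, define $f_k(i)=1/(1-2\gamma\pi_k(i))$. By the choice of $p$, $f_k(i)$ sums to zero over any $N$ consecutive values of $k$. By symmetry, $r_0=1+\gamma\langle\pi_k,f_k\rangle$ does not depend on $k$.

The states are $(i,\pm)$ for $i\in\mathbb Z/N\mathbb Z$, with reward $\pm r_0$. Action $a\in\mathbb Z/N\mathbb Z$ loops if $a=i$, and leads to $(a,\mp)$ otherwise. Playing $\pi_k$ in every state has value $\pm f_k(i)$ in $(i,\pm)$, because
$$f_k(i)=r_0+\gamma\big(2\pi_k(i)f_k(i)-\langle\pi_k,f_k\rangle\big)$$
is its Bellman equation. As $f_k\ne0$, we have $r_0\ne0$.

Let $e_k(i)=\frac\lambda\gamma\ln\frac{\pi_{k+1}(i)}{\pi_k(i)}$, and set
$$v_0(i,\pm)=e_0(i),\qquad\epsilon_k(i,\pm)=e_k(i)\mp f_k(i)\quad(k\ge1).$$
By induction, $v_k(i,\pm)=e_k(i)$, and the algorithm plays $\pi_k$ in every state at iteration $k$. The errors have period $N$ and sum to zero over each period.

In a state of reward $|r_0|$, looping earns $H|r_0|$, while the values of the $\pi_k$ average to zero. By symmetry, $\|l_k\|$ is the same for all $k\ge1$. It is therefore at least $H|r_0|>0$.

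**Type 2 with $m=\infty$ and $\gamma\le\frac12$.** Let $x_k=\frac1k\sum_{j<k}l_j\ge0$. Since the average error vanishes, $\frac1k\sum_{j<k}v_j=v_*-x_k+o(1)$. By (7), $\sum_{j<k}(T_{\pi_*}v_j-T_{\pi_k}v_j)\le R\mathbf 1$. Dividing by $k$ and using $v_*-T_{\pi_k}v_*=(I-G_k)l_k$ gives
$$l_k\le G_*x_k+G_k(l_k-x_k)+o(1). \tag{9}$$
Let $\Lambda=\limsup\|l_k\|$ and $\Lambda'=\limsup\|x_k\|\le\Lambda$. Then (9) implies $\Lambda\le\gamma\Lambda'+\gamma\Lambda$. If $\gamma<\frac12$, this forces $\Lambda=0$.

If $\gamma=\frac12$, it forces $\Lambda'=\Lambda$. Suppose that $\Lambda>0$, and fix $\eta\in(0,\Lambda/3)$. There is a state $s$ with $x_K(s)\to\Lambda$ along a subsequence. Since $l_k(s)\le\Lambda+o(1)$, the proportion of indices $k<K$ with $l_k(s)\ge\Lambda-\eta$ tends to one along it. For large $K$, at least $K/3$ such indices lie in $[K/2,K)$.

For each of them, (9) provides a state $s'$ with $l_k(s')-x_k(s')\ge\Lambda-3\eta$. Hence $l_k(s')\ge\Lambda-3\eta$ and $x_k(s')\le4\eta$. Some state $s'$ serves for at least $K/(3|\mathcal S|)$ of these indices. At the last of them,
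$$4\eta\ge x_k(s')\ge\Big(\frac1{3|\mathcal S|}-\frac1K\Big)(\Lambda-3\eta).$$
Letting $K\to\infty$ and then $\eta\to0$ contradicts $\Lambda>0$. ∎
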